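# Failure of the Poincaré lemma for quasiconvex subdifferentials: an h-principle below Lipschitz regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Whether a continuous monotone operator is the subdifferential of a convex function can be decided locally, and even by the symmetry of its derivative. We show that both principles fail in quasiconvex analysis on $\mathbb R^n$, $n\ge3$, for nonvanishing operators that are locally Hölder of every exponent below one. First, we construct strictly pseudomonotone operators whose tangential derivatives of all orders exist, are continuous and are symmetric, and whose associated differential equations have unique solutions, but which are cyclically quasimonotone on no nonempty open set. Second, we construct pseudomonotone operators that generate the normal cones of a quasiconvex function near every point, but are not cyclically quasimonotone. Both constructions approximate uniformly any uniformly smooth operator in graph form whose tangential derivative has a uniformly positive definite symmetric part and a comparatively small skew part. If pseudomonotonicity is not required, this last condition can be dropped: every uniformly smooth field of nonvertical hyperplanes is a uniform limit of involutive Hölder fields with unique flows and no integral hypersurface.

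**Key words.** Quasiconvex subdifferential, cyclically quasimonotone operator, integrability, Frobenius theorem, h-principle

**AMS subject classification.** 26B25, 47H05, 49J52, 58A30

**Abbreviated title.** Failure of the quasiconvex Poincaré lemma

## 1 Introduction

Daniilidis, Hadjisavvas and Martínez-Legaz [4] introduced a subdifferential $\partial^q$ meant to play for quasiconvex functions the role that the Fenchel-Moreau subdifferential plays for convex ones. They proved that $\partial^qf$ is cyclically quasimonotone, as is the larger operator $N_f$ of normal cones to the sublevel sets. The converse at the level of normal cones is due to De Pascale and Pegon [5, 6]: on a separable Banach space, every cyclically quasimonotone operator is contained in $N_f$ for some lower semicontinuous quasiconvex $f$.

In convex analysis one seldom has to inspect cycles, because the Poincaré lemma is available. A continuous monotone operator on $\mathbb R^n$ is a convex subdifferential as soon as it is one locally, or as soon as its distributional derivative is symmetric. The quasiconvex counterpart is the integrability problem of demand theory. There the derivative is taken along the hyperplanes orthogonal to the operator, and is known as the Slutsky or Antonelli matrix. Its symmetry and semidefiniteness are the integrability conditions for differentiable data [3, 9] and for locally Lipschitz data [8]. The underlying Frobenius theorem holds for Lipschitz fields [14], for log-Lipschitz fields [15], and under a quantitative approximation hypothesis [10]. For less regular data the potential is known to be nonunique [6, 11]. Our subject is its existence.

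We show that below Lipschitz regularity, in dimension at least three, existence can fail everywhere. We construct strictly pseudomonotone operators $T$ that are locally Hölder of every exponent less than one and pass the symmetry test to all orders. Through each point there is a smooth convex hypersurface to which $T$ is normal to infinite order at that point. Nevertheless, a lower semicontinuous quasiconvex function whose quasiconvex subgradients point along $T$ on a ball must be constant there. One might expect the Lipschitz hypothesis of the classical theorems to serve only to make their ordinary differential equations uniquely solvable. This is not so, since those equations are uniquely solvable for our operators. In particular, the flow commuting problem [15, Problem 1.14] has a negative answer in every Hölder class of exponent below one.

A variant of the construction gives operators that are cyclically quasimonotone near each point but not globally. So no local condition of any kind characterizes cyclic quasimonotonicity among continuous nonvanishing pseudomonotone operators.

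Both results are approximation theorems. They apply near every uniformly smooth operator in graph form whose derivative has a skew part that is small compared with its positive definite symmetric part.

The construction rests on one observation. The obstruction to integrability is a vertical vector field, so a change of the vertical variable multiplies it by the derivative of that change. We concentrate the obstruction near the faces of small cells and then compress those faces. The iteration is in the spirit of convex integration [7, 12] and of approximation by conjugation [1]. The compressed cells are reminiscent of the branched surfaces associated with contact structures in [13]. No result of these four works is used.

Section 2 contains the definitions and three elementary propositions. Section 3 states and proves the main results and compares them with the known integrability theorems.

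## 2 Notation and preliminaries

Throughout, $n=k+1$ with $k\ge2$, and points of $\mathbb R^n$ are written $P=(x_P,z_P)\in\mathbb R^k\times\mathbb R$. For a proper lower semicontinuous (lsc) function $f$ and $P\in\operatorname{dom}f$, let
$$N_f(P)=\{v:\ \langle v,Q-P\rangle>0\Rightarrow f(Q)>f(P)\}.$$
Define $N_f^<(P)$ in the same way with the conclusion $f(Q)\ge f(P)$. Following [4], $\partial^qf(P)=\partial f(P)\cap N_f(P)$ if $P\in\operatorname{dom}f$ and $N_f^<(P)\neq\{0\}$, and $\partial^qf(P)=\emptyset$ otherwise. We take for $\partial$ the Fréchet subdifferential. We need three known facts.

**(F1)** If $f$ is lsc and quasiconvex on $\mathbb R^n$, then $\partial^qf=\partial f$ [4, Proposition 8 and the remark after it].

**(F2)** If $f$ is lsc and $f(P)>f(Q)$, there are $Z\in[Q,P[$, $P_i\to Z$ and $v_i\in\partial f(P_i)$ with $\langle v_i,P-P_i\rangle>0$ ([2]; see [4, Theorem 4]).

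**(F3)** A cyclically quasimonotone operator on a subset of $\mathbb R^n$ is contained in $N_f$ for some lsc quasiconvex $f:\mathbb R^n\to\mathbb R$ [6, Theorem A].

Let $T:\mathbb R^n\to\mathbb R^n$. A sequence $P_0,\dots,P_m$ with $m\ge1$ is an *ascending chain* if $\langle T(P_i),P_{i+1}-P_i\rangle>0$ for all $i<m$. It is an *ascending cycle* if moreover $P_m=P_0$. The operator is *cyclically quasimonotone* on a set if that set contains no ascending cycle, and *quasimonotone* if there is no ascending cycle with $m=2$. It is *pseudomonotone* if
$$\langle T(P),Q-P\rangle>0\ \Longrightarrow\ \langle T(Q),Q-P\rangle>0,\tag{1}$$
and *strictly pseudomonotone* if the same conclusion holds whenever $Q\ne P$ and $\langle T(P),Q-P\rangle\ge0$. A continuous nonvanishing quasimonotone operator is pseudomonotone. Indeed, if (1) failed, moving $P$ slightly in the direction $T(Q)$ would give an ascending cycle of length two.

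These notions are unchanged when $T$ is multiplied by a positive function. After a rotation and such a multiplication, every continuous nonvanishing operator has locally the *graph form*
$$T_\varphi(x,z)=(\varphi(x,z),-1).$$
We call a continuous map $\varphi:\mathbb R^k\times\mathbb R\to\mathbb R^k$ a *field*. The hyperplanes orthogonal to $T_\varphi$ are spanned by $X_i=X_i^\varphi=\partial_i+\varphi_i\partial_z$. Their integral hypersurfaces are locally the graphs of the $C^1$ solutions of
$$\nabla v(x)=\varphi(x,v(x)).\tag{2}$$

**Definition 1** *A lift of a Lipschitz path $x:[0,1]\to\mathbb R^k$ is a Lipschitz function $z$ with $z'=\varphi(x,z)\cdot x'$ a.e. The field has unique lifts if every such path has exactly one lift with each initial value.*

*The field is tangentially smooth if there are continuous functions $A_I=A_I[\varphi]$, indexed by the nonempty words $I$ in $\{1,\dots,k\}$, such that $A_i=\varphi_i$ and, along every lifted path $\gamma=(x,z)$,*
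$$A_I(\gamma(t))-A_I(\gamma(0))=\int_0^t\sum_iA_{iI}(\gamma)\,x_i'.\tag{3}$$
*The tangential derivatives $A_I$ are symmetric if they do not depend on the order of the letters of $I$.*

If $\varphi$ is smooth, then $A_{i_1\dots i_m}=X_{i_1}\cdots X_{i_m}z$ and $[X_i,X_j]=(A_{ij}-A_{ji})\partial_z$. We write $A=A[\varphi]$ for the matrix $(A_{ij})$. If $x$ denotes prices, $-z$ income and $-\varphi$ demand, then $-A$ is the Slutsky matrix, up to transposition.

**Proposition 2** *Let $\varphi$ be tangentially smooth with unique lifts. If $y\cdot Ay>0$ everywhere for all $y\ne0$, then $T_\varphi$ is strictly pseudomonotone.*

**Proof** Let $Q\neq P$ and $\langle T_\varphi(P),Q-P\rangle\ge0$. The case $x_Q=x_P$ is trivial, so let $y=x_Q-x_P\ne0$. Consider the lifts $a,b$ of $t\mapsto x_P+ty$ with $a(0)=z_P$ and $b(1)=z_Q$. By (3) they are strictly convex. Hence $a(1)>a(0)+a'(0)\ge z_Q=b(1)$. Distinct lifts do not meet, so $a(0)>b(0)$. Therefore $b'(1)>b(1)-b(0)>z_Q-z_P$, which is the desired inequality. $\square$

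**Proposition 3** *Let $\varphi$ be locally Hölder, with unique lifts and symmetric tangential derivatives. For every $P$ there is a $C^\infty$ function $u$ with $u(x_P)=z_P$, $D^2u(x_P)=A(P)$ and*
$$\varphi(x,u(x))-\nabla u(x)=O(|x-x_P|^m)\quad\text{for every }m.\tag{4}$$

**Proof** By symmetry and Borel's theorem, choose $u$ with $u(x_P)=z_P$ and $\partial_Iu(x_P)=A_I(P)$ for all $I$. Let $v(x)$ be the final value of the lift of $[x_P,x]$ starting at $z_P$. By (3) and Taylor's formula along this segment, $v(x)$ and $\varphi(x,v(x))$ have the same expansions at $x_P$ as $u(x)$ and $\nabla u(x)$, to every order. Hölder continuity allows us to replace $v$ by $u$ inside $\varphi$. $\square$

**Proposition 4** *Suppose that (2) has no $C^1$ solution on any nonempty open set. If $U\subseteq\mathbb R^n$ is open and connected and $P,Q\in U$, then $U$ contains an ascending chain of $T_\varphi$ from $P$ to $Q$.*

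**Proof** By concatenation we may assume that $U$ is a ball. Let $E$ be the nonempty set of final points of ascending chains in $U$ that start at $P$. Put
$$\ell_Y(x)=z_Y+\varphi(Y)\cdot(x-x_Y),\qquad v=\sup\{\ell_Y:\ Y\in E\cup\{P\}\}.$$
Then $v$ is finite and convex, and $E=U\cap\{z<v(x)\}$.

If $E\ne U$, the open set $W=\{x:(x,v(x))\in U\}$ is nonempty. For $x\in W$ and small $t>0$ we have $(x,v(x)-t)\in E$. Letting $t\to0$ gives $v\ge\ell_{(x,v(x))}$. Thus $\varphi(x,v(x))$ is a continuous selection of the convex subdifferential of $v$ on $W$. Hence $v$ is a $C^1$ solution of (2) on $W$, a contradiction. $\square$

Finally, a smooth field $\bar\varphi$ is *uniformly smooth* if, for every $j$, the maps
$$F_P(y,t)=\bar\varphi\big(x_P+y,\ z_P+\bar\varphi(P)\cdot y+t\big)-\bar\varphi(P)$$
are bounded in $C^j$ of the unit ball, uniformly in $P$. Examples are the fields that are bounded together with all their derivatives, and the linear fields $\bar\varphi(x,z)=Mx$. Let $S$ and $K$ be the symmetric and skew parts of $A[\bar\varphi]$, and put
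$$\mu=\inf_P\lambda_{\min}(S(P)),\qquad\kappa=\sup_P\|K(P)\|.$$

Since $\partial_z\bar\varphi$ is bounded, lifts exist on all of $[0,1]$ for every field at bounded distance from $\bar\varphi$. We use the vertical seminorm
$$[\chi]_\alpha=\sup_{x,\ z\neq z'}\frac{|\chi(x,z)-\chi(x,z')|}{|z-z'|^\alpha}$$
and the following observation.

**(H)** A family of smooth fields for which $\sup|\varphi-\bar\varphi|$, $\sup\|A[\varphi]\|$ and $[\varphi-\bar\varphi]_\alpha$ are bounded is locally bounded in $C^\alpha$.

To see this, pass from one point to another along a lifted segment followed by a vertical segment.

## 3 Approximation by infinitesimally or locally integrable operators

For each $k\ge2$ there is a constant $C_k$ for which the next three theorems hold.

**Theorem 5** *Let $\bar\varphi$ be uniformly smooth and $\varepsilon>0$. There is a field $\varphi$ such that:*

*(i) $\sup|\varphi-\bar\varphi|\le\varepsilon$, and $\varphi$ is locally Hölder of every exponent $\alpha<1$;*

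*(ii) $\varphi$ has unique lifts;*

*(iii) $\varphi$ is tangentially smooth, all its tangential derivatives are symmetric, $[X_i,X_j]=0$ in the sense of distributions, and $\sup\|A[\varphi]-A[\bar\varphi]\|\le C_k\kappa+\varepsilon$;*

*(iv) equation (2) has no $C^1$ solution on any nonempty open set.*

**Theorem 6** *In Theorem 5, suppose that $\mu>C_k\kappa+\varepsilon$. Then $T=T_\varphi$ is strictly pseudomonotone, and at every point $P$ relation (4) holds for a smooth $u$ that satisfies $u(x_P)=z_P$ and is convex near $x_P$. Nevertheless:*

*(i) any two points of a connected open set are joined by an ascending chain in that set, so $T$ is cyclically quasimonotone on no nonempty open set;*

*(ii) for every proper lsc $f$, the points $P$ at which $\partial^qf(P)$ contains a positive multiple of $T(P)$ form a nowhere dense set;*

*(iii) if $f$ is proper, lsc and quasiconvex, and $\partial^qf(P)\subseteq\mathbb R_+T(P)$ for all $P$ in an open ball $U$, then $f$ is constant (possibly $+\infty$) on $U$.*

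**Proof** The first assertions and (i) follow from Theorem 5 and Propositions 2–4.

If the set in (ii) were dense in a ball, we could move an ascending cycle of that ball into the set, by continuity of $T$. Since $\partial^qf\subseteq N_f$, the function $f$ would increase strictly around the cycle, which is absurd.

For (iii), let $P,Q\in U$ satisfy $\langle T(P),Q-P\rangle>0$. If $f(P)>f(Q)$, then (F1), (F2) and the continuity of $T$ give $Z\in[Q,P[$ with $\langle T(Z),P-Z\rangle\ge0$. This contradicts (1) for the pair $P,Z$. Hence $f$ is nondecreasing along ascending chains in $U$, and (i) applies. $\square$

**Theorem 7** *Let $\bar\varphi$ be uniformly smooth with $\mu>C_k\kappa$, and let $\varepsilon>0$. There is a field $\varphi^*$ satisfying (i) of Theorem 5 such that $T_{\varphi^*}$ is pseudomonotone on $\mathbb R^n$ and cyclically quasimonotone on a neighborhood of every point.*

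**Corollary 8** *For $n\ge3$ there is a nonvanishing pseudomonotone operator $T$ on $\mathbb R^n$, locally Hölder of every exponent less than one, with the following two properties.*

*(i) Every point has a neighborhood on which $N_f=\mathbb R_+T$ for some lsc quasiconvex $f$.*

*(ii) $T$ is not cyclically quasimonotone.*

**Proof** Take $\bar\varphi(x,z)=Mx$, where $M$ is the identity plus a small nonzero skew matrix. Since $M$ is not symmetric, it is not cyclically monotone. So there are $x_0,\dots,x_m=x_0$ with $\sigma=\sum_{i<m}Mx_i\cdot(x_{i+1}-x_i)>0$. The rule
$$z_{i+1}=z_i+Mx_i\cdot(x_{i+1}-x_i)-\sigma/m$$
defines an ascending cycle of $T_{\bar\varphi}$. For small $\varepsilon$ it is also an ascending cycle of the operator $T=T_{\varphi^*}$ of Theorem 7.

By (F3), each point has an open neighborhood $U$ on which $T(P)\in N_f(P)$ for some lsc quasiconvex $f$. Let $P\in U$, $v\in N_f(P)$ and $\langle v,d\rangle>0$. Then $f(P+td)>f(P)$, so $\langle T(P+td),d\rangle\ge0$ for small $t>0$. Hence $\langle T(P),d\rangle\ge0$. As this holds for every such $d$, we get $v\in\mathbb R_+T(P)$. $\square$

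It remains to prove Theorems 5 and 7.

### 3.1 Atlases

Let $\varphi$ be a smooth field, $u$ a smooth function of $x$, and $r,h>0$. In the coordinates $\xi=(x-x_0)/r$, $\zeta=(z-u(x))/h$, we have $X_i=r^{-1}(\partial_{\xi_i}+\tilde\varphi_i\partial_\zeta)$, where $\tilde\varphi=(r/h)(\varphi-\nabla u)$. Consequently
$$A_I[\varphi]=\partial_Iu+h\,r^{-|I|}A_I[\tilde\varphi].\tag{5}$$

**Definition 9** *Let $m\ge2$. An $(r,h,m)$-atlas of $\varphi$ assigns to each $P$ a smooth function $u_P$ on $\{|x-x_P|\le100r\}$ with $u_P(x_P)=z_P$, subject to the following condition. In the chart at $P$,*
$$\xi_P=(x-x_P)/r,\qquad\zeta_P=(z-u_P(x))/h,$$
*the field $\tilde\varphi_P=(r/h)(\varphi-\nabla u_P)$ and its partial derivatives up to order $m$ have norm at most $1/4$ on the ball of radius $100$. Its derivatives of each higher order are bounded there uniformly in $P$.*

Put $B_P(t)=\{|\xi_P|^2+\zeta_P^2<t^2\}$. In this subsection and the next, $C$ denotes constants that depend only on $k$ and $m$. By (5), for $1\le|I|\le m$,
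$$|A_I[\varphi](P)-\partial_Iu_P(x_P)|\le Chr^{-|I|},\qquad|\partial_zA_I[\varphi]|\le Cr^{-|I|}.\tag{6}$$

**Lemma 10** *If $\bar\varphi$ is uniformly smooth and $c>500\kappa$, then for all small $r$ the functions*
$$u_P(x_P+y)=z_P+\bar\varphi(P)\cdot y+\tfrac12\,y\cdot S(P)y$$
*form an $(r,cr^2,2)$-atlas of $\bar\varphi$.*

**Proof** The field in the chart at $P$ is
$$\frac1{cr}\Big[F_P\big(r\xi,\ r^2(\tfrac12\xi\cdot S(P)\xi+c\zeta)\big)-rS(P)\xi\Big]=c^{-1}K(P)^{\mathsf T}\xi+O(r).$$
The error is $O(r)$ in every $C^j$ norm, uniformly in $P$, and $100\kappa/c<1/5$. $\square$

**Lemma 11** *Fix an $(r,h,m)$-atlas.*

*(i) If $B_P(10)$ meets $B_Q(10)$, then on $\{|\xi_P|\le30\}$ the change of charts is*
$$\xi_Q=\xi_P+\text{const},\qquad\zeta_Q=\zeta_P+d(\xi_P),$$
*with $|\nabla d|\le1/2$ and $\|d\|_{C^{m+1}}\le C$. The derivatives of $d$ of each higher order are bounded uniformly in $P,Q$.*

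*(ii) There are points $P_a$, $a\in\mathbb N$, such that the sets $B_{P_a}(1/2)$ cover $\mathbb R^n$ and each $B_Q(10)$ meets at most $C$ of the sets $B_{P_a}(10)$.*

**Proof** (i) Here $d=(u_P-u_Q)/h$. At a common point, $|d|<20$ and $|\xi_Q-\xi_P|<20$. Evaluating $\varphi(x,u_P(x))$ in both charts gives
$$\nabla d=\tilde\varphi_Q(\xi_Q,d)-\tilde\varphi_P(\xi_P,0)$$
as long as $|(\xi_Q,d)|\le100$. By continuation along segments, $|\nabla d|\le1/2$, $|d|\le40$ and $|\xi_Q|\le50$ on $\{|\xi_P|\le30\}$. Differentiating the identity gives the other bounds.

(ii) Choose a maximal family for which the sets $B_{P_a}(1/8)$ are disjoint. Every $B_Q(1/8)$ meets one of them. The changes of charts are $3/2$-Lipschitz, so $Q$ lies in the corresponding $B_{P_a}(1/2)$. Likewise, if $B_{P_a}(10)$ meets $B_Q(10)$, then $B_{P_a}(1/8)\subseteq B_Q(26)$. The volume of $B_P(t)$ is a dimensional constant times $t^nr^kh$, which bounds the number of such $a$. $\square$

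From now on we write $B_a,u_a,\xi_a,\zeta_a$ for the objects attached to $P_a$.

### 3.2 Concentrating and compressing the obstruction

Let $\varphi$ have an $(r,h,m)$-atlas. We construct fields $\varphi^\tau$ depending on a parameter $0<\tau\le e^{-16}$. Put
$$\Lambda=\log(1/\tau),\qquad\delta=\frac1{2\sqrt\Lambda}\le\frac18.$$
The construction involves a change of the last coordinate, which we call $s$ before the change and $z$ after it.

Estimates of derivatives "in charts" refer to the chart at an arbitrary point $Q$, on $B_Q(10)$. We state them for orders up to $m$. By Lemma 11 they hold for every higher order too, with constants that depend on the order and on the atlas, but not on $Q$ or $\tau$.

Fix a smooth nondecreasing function $\eta$ with $\eta=0$ on $]-\infty,0]$, $\eta(t)=e^{-1/t^2}$ on $]0,1/4]$ and $\eta=1$ on $[1,\infty[$. Note that $\eta(2\delta)=\tau$.

*The cells.* On $B_a(10)$ let
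$$q_a^\pm=1-|\xi_a|^2\mp\zeta_a,\qquad D_a=\{q_a^+>0,\ q_a^->0\}.$$
Then $D_a\subseteq B_a(1)$, and $q_a^\pm>1/4$ on $B_a(1/2)$. Set
$$p_a=\eta(|q_a^+|)\,\eta(|q_a^-|),\qquad\omega_a=\eta(|\xi_a|^2+\zeta_a^2-4),\qquad\rho_a=\omega_a+p_a-\omega_ap_a.$$
Extend $\omega_a$ and $\rho_a$ by $1$ outside $B_a(3)$, and let $\rho=\prod_a\rho_a$. Then $0\le\rho\le1$, and $\rho\le p_a$ on $B_a(2)$. The zeros of $\rho$ on each vertical line are isolated.

Let $\Theta_j(t)=t(1+|\log t|)^{2j}$, with $\Theta_j(0)=0$. We have $|\eta^{(j)}|\le C\Theta_j(\eta)$ and $\rho_a\ge\max(\omega_a,p_a)$. On bounded intervals, $\Theta_j(t)\le C\Theta_j(t')$ whenever $t\le2t'$. The Leibniz rule therefore gives $|D^j\rho|\le C\Theta_j(\rho)$ in charts.

*The compression.* Let $(\chi_a)$ be the partition of unity obtained by normalizing the functions $\eta(1-|\xi_a|^2-\zeta_a^2)$. For $|\xi_a|<3/2$ put
$$b_a(x)=\frac{\int\chi_a(1-\rho)\,ds}{\int(1-\omega_a)\rho\,ds}.$$
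The numerator vanishes for $|\xi_a|\ge1$, and we extend $b_a$ by zero.

The denominator is at least $h/C$. Indeed, $\omega_a=0$ on the vertical segment $|\zeta_a|\le1$, and at most $C$ factors of $\rho$ differ from $1$ there. Each inequality $|q_b^\pm|<t$ holds on an interval of $\zeta_a$-length at most $2t$. So $\rho\ge1/C$ on half of the segment.

Define
$$G^0(x,s)=s+\sum_a\int_{-\infty}^s\big[b_a(1-\omega_a)\rho-\chi_a(1-\rho)\big]\,ds',\qquad G=(1-\tau)G^0+\tau s.$$
By the choice of $b_a$, the $a$-th integral is supported in $B_a(3)$. Hence $(G-s)/h$ and its derivatives are bounded by $C$ in charts, and the same holds for $G^0$. Moreover
$$g:=\partial_sG=\tau+(1-\tau)\rho\Big(1+\sum_ab_a(1-\omega_a)\Big).$$
Since $b_a\ge0$, it follows that
$$\tau\le g\le C(\tau+\rho),\qquad|D^jg|\le C\Theta_j(g)\ \text{ in charts}.\tag{7}$$
In particular $\Gamma(x,s)=(x,G(x,s))$ is a diffeomorphism of $\mathbb R^n$.

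*The piecewise integrable field.* Let $\theta_a=\eta(q_a^+/\delta)\,\eta(q_a^-/\delta)$, extended by zero, and put
$$\psi=\sum_a\Big(\theta_a\prod_{b<a}(1-\theta_b)\Big)\nabla u_a.$$
The weights sum to one, since at each point some $\theta_a$ equals $1$. By Lemma 11, in the chart at $Q$ the field $\tilde\psi=(r/h)(\psi-\nabla u_Q)$ satisfies
$$|D^j\tilde\psi|\le C\delta^{-j}\qquad(0\le j\le m).\tag{8}$$
Every point $Q$ satisfies at least one of the following conditions.

**(A)** $g(Q)\le C\tau$.

**(B)** $\psi=\nabla u_a$ on $B_Q(\delta/8)$, for a single index $a$ with $Q\in D_a$.

To see this, observe that $\theta_a$ is locally equal to $0$ or to $1$ outside $\overline{D_a}\cap\{\min(q_a^+,q_a^-)\le\delta\}$. If $B_Q(\delta/8)$ misses all these sets, (B) holds. Suppose that it meets the $a$-th one. Then $Q\in B_a(2)$. The change of charts is $3/2$-Lipschitz, and $q_a^\pm$ is $5$-Lipschitz on the ball of radius $2$, so $|q_a^\pm(Q)|\le2\delta$ for one of the signs. Thus $\rho(Q)\le\eta(2\delta)=\tau$, and (A) follows from (7).

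*The new field.* Define $\varphi^\tau$ by
$$\varphi^\tau\circ\Gamma=\nabla_xG+g\psi.\tag{9}$$
Then $\Gamma$ carries $X_i^\psi$ to $X_i^{\varphi^\tau}$, so that
$$A_{i_1\dots i_j}[\varphi^\tau]\circ\Gamma=X^\psi_{i_1}\cdots X^\psi_{i_j}G.\tag{10}$$

**Proposition 12** *For $1\le|I|\le m$ and $0<\alpha<1$,*
$$\sup|A_I[\varphi^\tau]-A_I[\varphi]|\le Chr^{-|I|},\qquad[\varphi^\tau-\varphi]_\alpha\le C_{k,\alpha}\,h^{1-\alpha}/r.$$
*In particular $\sup|\varphi^\tau-\varphi|\le Ch/r$. The constants do not depend on $\tau$.*

**Proof** In the chart at $Q$ write $G=u_Q+h\tilde G$, so that $\partial_\zeta\tilde G=g$. By (10),
$$A_I[\varphi^\tau](\Gamma(Q))=\partial_Iu_Q(x_Q)+hr^{-|I|}\big(\partial_I\tilde G+E_I\big)(0),$$
where $\partial_I\tilde G$ is a derivative in $\xi$. The term $E_I$ is a sum of products, each consisting of one derivative of $g$ and of derivatives of $\tilde\psi$, all of orders between $0$ and $|I|-1$.

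In case (B) all these factors are bounded by $C$. In case (A), estimates (7) and (8) bound each product by $C\tau\Lambda^C$, which is again bounded independently of $\tau$. Since $|G-s|\le Ch$, the two inequalities (6) give the first assertion.

Next, differentiating (9) gives
$$\partial_s(\varphi_i^\tau\circ\Gamma)=X_i^\psi g+g\,\partial_s\psi_i.$$
The first term is bounded by $Cr^{-1}\Theta_1(g)$. The second vanishes in case (B). In case (A) it is bounded by $Cr^{-1}g\sqrt\Lambda$, and there $g$ is comparable to $\tau$. Only the bounds for $m=2$ are used here, so
$$|\partial_s(\varphi^\tau\circ\Gamma)|\le C_{k,\alpha}\,r^{-1}g^\alpha.$$

Let $z=G(x,s)$ and $z'=G(x,s')$ with $0<z'-z\le h$. Then $s'-s\le Ch$, and Hölder's inequality gives
$$\int_s^{s'}g^\alpha\le(Ch)^{1-\alpha}(z'-z)^\alpha.$$
Together with $|\partial_z\varphi|\le1/r$, this proves the required bound for increments of size at most $h$. For larger increments use $\sup|\varphi^\tau-\varphi|\le Ch/r$. $\square$

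### 3.3 Preparing the next step

In this subsection $\varphi$ and its atlas are fixed and $\tau\to0$. Constants may depend on the atlas, including $r$ and $h$, and on the order of differentiation. They do not depend on $\tau$ or on the base point. A quantity is *moderate* if it is bounded by $C\Lambda^C$.

The next lemma shows that, for the purpose of the following step, the vertical scale has dropped to $\tau$ while the horizontal scale has dropped only by a power of $\Lambda$.

**Lemma 13** *There is $M=C\Lambda^2$ with the following property. For each $Y=(x_0,z_0)$ there is a smooth function $U$ on $\{|x-x_0|\le1/M\}$, with $U(x_0)=z_0$, such that*
$$F(y,t)=\tau^{-1}\big[\varphi^\tau(x,U(x)+\tau t)-\nabla U(x)\big],\qquad x=x_0+y,$$
*and each of its derivatives are moderate on $\{|y|,|t|\le1/M\}$.*

**Proof** Let $Q=\Gamma^{-1}(Y)$ and $g_Q=g(Q)$. In case (A) let $v=u_Q$. Otherwise (B) holds, and we let $v$ be the vertical translate of $u_a$ whose graph contains $Q$. Introduce coordinates $(y,\sigma)$ by
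$$x=x_0+y,\qquad s=v(x)+(\tau/g_Q)\sigma.$$
Since $\tau/g_Q\le1$, the map from $(y,\sigma)$ to the chart at $Q$ has bounded derivatives of every order. By (7), $|D^jg|\le Cg\Lambda^{2j}$ in these coordinates.

We can therefore choose $M=C\Lambda^2$ so that the box $\{|y|,|\sigma|\le2/M\}$ lies in $B_Q(\delta/8)$ and $1/2\le g/g_Q\le2$ on it. All derivatives of $g/g_Q$ are moderate there.

Put $U(x)=G(x,v(x))$ and
$$H(y,\sigma)=\frac{G(x,s)-U(x)}{\tau}=\int_0^\sigma\frac g{g_Q}\,d\sigma'.$$
The function $H$ has moderate derivatives and $1/2\le\partial_\sigma H\le2$. Hence $t=H(y,\sigma)$ can be solved for $\sigma$ when $|t|\le1/M$, and the solution has moderate derivatives.

Differentiating $G(x,s)=U+\tau H$ in $y$ at fixed $\sigma$ and using (9), we obtain
$$F(y,H(y,\sigma))=\nabla_yH+\frac g\tau\,(\psi-\nabla v).$$
In case (A) the last term has moderate derivatives of all orders, by (8) and $g_Q/\tau\le C$. In the other case it vanishes. $\square$

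We now add a small oscillation that rules out integral hypersurfaces. Let
$$L=\exp(\Lambda^{3/4}).$$
Every positive power of $L$ dominates all moderate quantities, and also $e^{C\sqrt\Lambda}$. On the other hand, $\tau^\beta L^C\to0$ for all $\beta,C>0$. Put
$$\varphi'=\varphi^\tau+\tau L^{-1}\sin(L^2x_1)\,e_2,\qquad r'=L^{-4},\qquad h'=\tau L^{-6}.\tag{11}$$

**Proposition 14** *For every $I$, $\sup|A_I[\varphi']-A_I[\varphi^\tau]|\to0$ as $\tau\to0$. Moreover, given an integer $R\ge2$, the following hold for all sufficiently small $\tau$.*

*(i) $\varphi'$ has an $(r',h',R)$-atlas.*

*(ii) If $\chi$ is a field with $\sup|\chi-\varphi'|\le\tau L^{-3/2}$, then $\nabla v=\chi(x,v)$ has no $C^1$ solution on any ball of radius $1/R$.*

*(iii) For such a field $\chi$, any two lifts of an $R$-Lipschitz path with the same initial value differ by at most $1/R$.*

**Proof** In the coordinates of Lemma 13, the field $\varphi'$ is represented by
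$$\hat F=F+L^{-1}\sin(L^2x_1)e_2.$$
By (5), $A_I[\varphi']-A_I[\varphi^\tau]=\tau(A_I[\hat F]-A_I[F])=O(\tau L^C)$. This proves the first assertion.

(i) Let $p=\hat F(0,0)$, which is moderate, and assign to $Y$ the function $U(x)+\tau p\cdot y$. In the resulting chart of size $(r',h')$, the field is
$$L^2\big[\hat F(L^{-4}\xi,\ L^{-4}p\cdot\xi+L^{-6}\zeta)-p\big].$$
For small $\tau$ it is defined on the ball of radius $100$. It vanishes at the origin. To a derivative of order $j\ge1$, the term $F$ contributes a moderate multiple of $L^{2-4j}$ and the sine contributes at most $L^{1-2j}$. So the field tends to zero in every $C^j$ norm, uniformly in $Y$.

(ii) Suppose that $v$ is a solution on the ball of radius $1/R$ about $x_0$. Apply Lemma 13 at $Y=(x_0,v(x_0))$ and put $t(y)=(v-U)(x_0+y)/\tau$. Then $t(0)=0$, and $\nabla t=\hat F(y,t)+O(L^{-3/2})$ as long as $|y|,|t|\le1/M$.

By continuation along rays, $|t|$ is at most a moderate multiple of $L^{-2}$ on $\{|y|\le10L^{-2}\}$. On this ball we thus have
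$$\nabla t=F(0,0)+L^{-1}\sin(L^2x_1)e_2+O(L^{-3/2}).$$
The ball contains a square parallel to $e_1,e_2$, of side $\pi L^{-2}$, on whose left and right sides the sine equals $-1$ and $1$ respectively. Integrating $\nabla t$ around this square gives
$$0=2\pi L^{-3}+O(L^{-7/2}),$$
which is impossible for small $\tau$.

(iii) Write a lift as $z=G(x,s)$. By (9),
$$s'=\psi(x,s)\cdot x'+g^{-1}(\chi-\varphi^\tau)(x,z)\cdot x'.$$
Since $g\ge\tau$, the last term is at most $2R/L$ in absolute value. By (8), $|\partial_s\psi|\le C\sqrt\Lambda$. Gronwall's inequality and $g\le C$ show that two lifts with the same initial value differ by at most $CRL^{-1}e^{CR\sqrt\Lambda}$. This tends to zero. $\square$

### 3.4 Proofs of the approximation theorems

**Proof of Theorem 5** Let $\varepsilon'>0$ and $c=500\kappa+\varepsilon'$. By Lemma 10, $\varphi^{(0)}=\bar\varphi$ has an $(r_0,h_0,2)$-atlas with $h_0=cr_0^2$ and $cr_0\le\varepsilon'$. Let $C(m)$ be a constant valid in (6) and in the supremum estimates of Proposition 12.

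Suppose that $\varphi^{(j)}$ has an $(r_j,h_j,j+2)$-atlas. Apply the construction with a parameter $\tau_j$, and let $\varphi^{(j+1)},r_{j+1},h_{j+1}$ be given by (11). Put $\epsilon_j=\tau_jL_j^{-3/2}$. We take $\tau_j$ so small that Proposition 14 holds with $R=j+3$ and that
$$\sup\big|A_I[\varphi^{(j+1)}]-A_I[(\varphi^{(j)})^{\tau_j}]\big|\le2^{-j}\varepsilon'\quad\text{for }|I|\le j+2,$$
$$C(j+3)\,h_{j+1}r_{j+1}^{-(j+3)}\le2^{-j}\varepsilon',\qquad C(j+3)\,h_{j+1}/r_{j+1}\le\epsilon_j/4.$$
This is possible because $\tau L^C\to0$ and $h'/r'=\tau L^{-2}$. For $j\ge1$ we also require $\tau_j\le\epsilon_{j-1}/4$.

For $j\ge1$, Proposition 12 gives $\sup|\varphi^{(j+1)}-\varphi^{(j)}|\le\epsilon_{j-1}/2$, and we have $\epsilon_j\le\epsilon_{j-1}/4$. So the fields converge uniformly to a field $\varphi$ with
$$\sup|\varphi-\varphi^{(j+1)}|\le\epsilon_j\quad\text{for every }j\ge0.$$
Parts (ii) and (iii) of Proposition 14 therefore apply to $\varphi$ with arbitrarily large $R$. This proves assertions (iv) and (ii) of the theorem.

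For $j\ge1$ and $|I|\le j+2$ we have
$$\sup|A_I[\varphi^{(j+1)}]-A_I[\varphi^{(j)}]|\le3\cdot2^{-j}\varepsilon'.$$
Hence each $A_I[\varphi^{(j)}]$ converges uniformly to a continuous function $A_I$. These limits are symmetric, by the first inequality in (6) and the symmetry of $\partial_Iu_P$. By the Arzelà-Ascoli theorem and uniqueness, each lift for $\varphi$ is the uniform limit of the lifts for $\varphi^{(j)}$ with the same initial value. So (3) passes to the limit, and $\varphi$ is tangentially smooth.

Including the step $j=0$, we get for $|I|=1,2$
$$\sup|A_I-A_I[\bar\varphi]|\le C(2)\,c\,r_0^{2-|I|}+4\varepsilon'.$$
For small $\varepsilon'$ and a suitable $C_k$, this gives the two estimates in (i) and (iii).

The sine term in (11) does not depend on $z$. Hence for $j\ge1$,
$$[\varphi^{(j+1)}-\varphi^{(j)}]_\alpha\le C_{k,\alpha}\,\tau_{j-1}^{1-\alpha}L_{j-1}^4.$$
Since $\tau_j\le\tau_{j-1}/4$, this is summable for every $\alpha<1$. By (H) and interpolation, $\varphi^{(j)}\to\varphi$ in $C^\alpha_{\rm loc}$ for every $\alpha<1$. This completes (i).

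Finally, for $\alpha>1/2$ the map $(a,b)\mapsto a\,\partial_zb$ is continuous from $C^\alpha_{\rm loc}\times C^\alpha_{\rm loc}$ to distributions [15, Proposition 2.4]. So $[X_i,X_l]$ is the limit of the brackets $(A_{il}-A_{li})[\varphi^{(j)}]\,\partial_z$, and this limit is zero. $\square$

**Proof of Theorem 7** Apply the construction of Subsection 3.2 once, to $\bar\varphi$ with the atlas of Lemma 10, and let $\tau\to0$. Here $m=2$ and $h/r^2=c$. Enlarging $C_k$ if necessary, we can choose $c>500\kappa$ so that $Cc<\mu$ for the finitely many dimensional constants $C$ that occur below. We then take $r$ small.

By Propositions 12 and 2, each $T_{\varphi^\tau}$ is pseudomonotone and $\sup|\varphi^\tau-\bar\varphi|\le\varepsilon$. By (H), the fields $\varphi^\tau$ are locally bounded in every $C^\alpha$, $\alpha<1$.

The zeros of $g^0=\partial_sG^0$ on vertical lines are isolated, so $\G^0$ is strictly increasing in $s$ and $\Gamma^0(x,s)=(x,G^0(x,s))$ is a homeomorphism. As $\tau\to0$, the field $\psi$ converges pointwise to the map $\psi^0$ equal to $\nabla u_a$ on $D_a\setminus\bigcup_{b<a}D_b$. By (9) and equicontinuity, $\varphi^\tau$ converges locally uniformly to the field $\varphi^*$ given by
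$$\varphi^*\circ\Gamma^0=\nabla_xG^0+g^0\psi^0.\tag{12}$$
This field satisfies (i) of Theorem 5. The operator $T=T_{\varphi^*}$ is quasimonotone, being a limit of quasimonotone operators, and therefore pseudomonotone.

*A neighborhood without cycles.* Fix $Q$. Consider the functions $u_a\pm h(1-|\xi_a|^2)$ with $Q\in\partial D_a$, and let $v_1,\dots,v_l$ be those whose graphs contain $Q$. The list may be empty. Choose a product neighborhood $\Omega=W\times J$ of $Q$, with $W$ an open ball, so small that the following hold.

(a) $g^0=0$ on the graph of each $v_i$ over $W$.

(b) For $(x,s)\in\Omega$, the signs of the numbers $s-v_i(x)$ determine which cells contain $(x,s)$.

(c) The function $V(x)=G^0(x,v(x))$ is convex on $W$ if $v=v_i$, and also if $v=u_a+t$, where $Q\in\overline{D_a}$ and the graph of $v$ meets $\Omega$.

To obtain (c), consider first the finitely many such $v$ whose graphs contain $Q$. In the chart at $Q$, both $(v-u_Q)/h$ and $(G^0-s)/h$ have $C^2$ norm at most $C$. Hence $\|D^2V(x_Q)-S(Q)\|\le Cc<\mu$, so $D^2V(x_Q)$ is positive definite. Now use continuity in $(x,t)$.

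Suppose that $Y_j=(x_j,z_j)=\Gamma^0(x_j,s_j)$ is an ascending cycle with all $(x_j,s_j)\in\Omega$. Let $V_i(x)=G^0(x,v_i(x))$. By (a) and (12), $\nabla V_i=\varphi^*(x,V_i)$ on $W$. We claim that
$$z_j\le V_i(x_j)\ \Longrightarrow\ z_{j+1}<V_i(x_{j+1}).\tag{13}$$
By (1), $\langle T,Y_{j+1}-Y_j\rangle>0$ on the whole segment $[Y_j,Y_{j+1}]$. So the restriction of $V_i(x)-z$ to this segment has positive derivative at each of its zeros. This proves (13).

By (13), for each $i$ the cycle lies entirely strictly above or entirely strictly below the graph of $V_i$. By (b), there is a single $a$ with $\psi^0(x_j,s_j)=\nabla u_a(x_j)$ for all $j$.

Put $t_j=s_j-u_a(x_j)$. By (c) and (12), the function $G^0(x,u_a(x)+t_j)$ is convex on $W$, with value $z_j$ and gradient $\varphi^*(Y_j)$ at $x_j$. Thus
$$z_{j+1}<z_j+\varphi^*(Y_j)\cdot(x_{j+1}-x_j)\le G^0\big(x_{j+1},u_a(x_{j+1})+t_j\big).$$
It follows that $t_{j+1}<t_j$ for every $j$, which is impossible in a cycle. Hence $T$ is cyclically quasimonotone on the neighborhood $\Gamma^0(\Omega)$ of $\Gamma^0(Q)$. $\square$

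### 3.5 Comparison with known integrability theorems

The following corollary answers [15, Problem 1.14] in the Hölder classes.

**Corollary 15** *There are two everywhere independent vector fields on $\mathbb R^3$, locally Hölder of every exponent less than one, with unique complete integral curves and vanishing distributional bracket, whose flows fail to commute at every point for some arbitrarily small times.*

**Proof** Take $X_1,X_2$ from Theorem 5 with $k=2$. If $e^{t_1X_1}e^{t_2X_2}P=e^{t_2X_2}e^{t_1X_1}P$ for all small $t_1,t_2$, the last coordinate of this point would define a $C^1$ solution of (2) near $x_P$. $\square$

**Remark**

1. The regularity in Theorem 5 is optimal on the Hölder scale. By [15, Theorem 1.4], a log-Lipschitz field with vanishing distributional brackets has an integral hypersurface through every point.

2. The dimension in Theorem 5 is also optimal. For $n=2$, equation (2) is an ordinary differential equation and Peano's theorem solves it.

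3. Theorem 5 needs no relation between $\mu$ and $\kappa$. The hypothesis $\mu>C_k\kappa$ in Theorems 6 and 7 pays for the change in the symmetric part of $A$ during the first step. We have not determined whether $\mu>0$ would suffice.
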